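# A Quadratic Sample Size Law for Improper Correlation Matrices in Factor Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A correlation matrix of $n$ variables that is estimated element by element from $N$ persons may be improper, that is, indefinite. The sample size needed to avoid this is determined, as $n\to\infty$, for asymptotically linear estimators in models with a fixed number of strong factors. Only two cases occur: either $N=n^{1+\alpha}$ suffices for every $\alpha>0$, or $N$ must be at least of order $n^2$. A necessary and sufficient condition separates the cases, and the limiting probability of a proper matrix at $N\approx cn^2$ is derived. Under normality, tetrachoric matrices and sine-transformed Kendall and Spearman matrices are in the quadratic case exactly when there are more item types than factors. For normal data with independently missing values, pairwise deletion has a sharp threshold $N=\kappa n^2$ with an explicit $\kappa\ge0$. The quadratic requirement disappears when variances are computed from all available cases. For $n^{1+\alpha}\le N=o(n^2)$, the limiting effect of least-squares smoothing is also obtained. In the quadratic examples it leaves spurious factors with eigenvalues of order $n/\sqrt N$.

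Key words: indefinite correlation matrix, tetrachoric correlation, missing value correlation, rank correlation, least-squares smoothing, sample size, item bank.

---

A matrix assembled from bivariate estimates need not be non-negative definite. The familiar cases are missing value correlations, tetrachoric correlations and element-wise robust correlations. Knol and ten Berge (1987) proposed to replace such a matrix $R$ by the unit-diagonal matrix $G^*\ge0$ that minimizes

$$e(G)=\tfrac12\operatorname{tr}(G-R)^2. \tag{1}$$

The computation of $G^*$ is now well understood (Higham, 2002; Qi & Sun, 2006). Two statistical questions are less so. How many persons are needed before smoothing becomes unnecessary? And when it is necessary, what does it leave behind?

One line of work approaches these questions by simulation (Debelak & Tran, 2013; Kracht & Waller, 2022).

Another line uses random matrix theory. For independent variables with missing values, Jurczak and Rohde (2017) found the limit of the smallest eigenvalue, which gives a threshold with $N$ proportional to $n$. Hansen (2026) treats matrices whose elements carry independent errors. For a general population matrix $\Sigma$ there are upper bounds on the spectral norm of $R-\Sigma$ (Dirksen, Maly & Rauhut, 2022; Han & Liu, 2017; Lounici, 2014; Wegkamp & Zhao, 2016). They show that $N$ of order $n$ suffices, up to logarithms, when $\Sigma$ is well conditioned. A common factor, however, gives $\Sigma$ an eigenvalue of order $n$. There remains the crude observation that $\|R-\Sigma\|_F$ is of order $n/\sqrt N$, so that $N\gg n^2$ suffices. We know of no matching lower bound.

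This paper shows that the crude order is the true one for all three kinds of matrices, apart from exceptions that can be identified. This holds although the model is correctly specified and every element is estimated consistently. By comparison, the product-moment matrix of complete normal data is positive definite as soon as $N>n$.

Limits are taken as $n,N\to\infty$, under the following assumptions.

**(A1)** Variable $i$ has a parameter $\theta_i$ in a compact metric space $\Theta$. The empirical distribution of $\theta_1,\dots,\theta_n$ converges weakly to a distribution $\mu$ with support $\Theta$. The loadings are given by a continuous function $\lambda:\Theta\to\mathbb R^k$, with $k\ge1$ fixed, $\psi=1-\lambda'\lambda>0$ and $\int\lambda\lambda'\,d\mu>0$. The population matrix is $\Sigma=\Lambda\Lambda'+\Psi$, where $\Lambda$ has rows $\lambda(\theta_i)'$ and $\Psi$ is diagonal with elements $\psi_i=\psi(\theta_i)$.

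**(A2)** The data of person $\nu$ on variable $i$ are a function of $\theta_i$, a common part $F_\nu$ and a unique part $\xi_{\nu i}$. The $F_\nu$ are identically distributed, so are the $\xi_{\nu i}$, and all are independent.

**(A3)** $R$ is symmetric with unit diagonal, and for $i\ne j$

$$r_{ij}=\sigma_{ij}+\frac1N\sum_{\nu=1}^N J(\theta_i,\theta_j;F_\nu,\xi_{\nu i},\xi_{\nu j})+b_{ij},\qquad Eb_{ij}^2\le C/N^2 . \tag{2}$$

The influence function $J(\theta,\eta;F,\xi,\tilde\xi)$ has mean zero and is unchanged when $(\theta,\xi)$ and $(\eta,\tilde\xi)$ are interchanged. It is mean-square continuous in $(\theta,\eta)$, and its moments of each order are bounded on $\Theta^2$.

Throughout, $C$ denotes a constant, $\|\cdot\|$ the spectral norm and $\|\cdot\|_F$ the Frobenius (Hilbert–Schmidt) norm. The positive and negative parts of a symmetric $X$ are $X_+$ and $X_-$, so that $X=X_+-X_-$. We write $\ell_1^+(X)\ge\ell_2^+(X)\ge\cdots$ for the positive eigenvalues and $\ell_1^-(X)\ge\ell_2^-(X)\ge\cdots$ for the absolute values of the negative ones. Both sequences are padded with zeroes, and together they are denoted by $\operatorname{sp}X$. For symmetric matrices and self-adjoint Hilbert–Schmidt operators, the inequalities of Weyl and of Hoffman and Wielandt give

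$$|\ell_j^\pm(X)-\ell_j^\pm(Y)|\le\|X-Y\|,\qquad \|\operatorname{sp}X-\operatorname{sp}Y\|_2\le\|X-Y\|_F. \tag{3}$$

## A decomposition of the sampling error

We apply Hoeffding's (1948) decomposition within one person, conditionally on the common part. Define

$$g(\theta,\eta;F)=E(J\mid F),\qquad u(\theta,\eta;F,\tilde\xi)=E(J\mid F,\tilde\xi)-g(\theta,\eta;F).$$

Then $J=g(\theta,\eta;F)+u(\theta,\eta;F,\tilde\xi)+u(\eta,\theta;F,\xi)+w$, where $E(w\mid F,\xi)=E(w\mid F,\tilde\xi)=0$. Let $A$ be the matrix with elements, diagonal included,

$$a_{ij}=\frac1{\sqrt N}\sum_\nu\big[g(\theta_i,\theta_j;F_\nu)+u(\theta_i,\theta_j;F_\nu,\xi_{\nu j})+u(\theta_j,\theta_i;F_\nu,\xi_{\nu i})\big],$$

and define $\Delta$ by

$$R-\Sigma=N^{-1/2}A+\Delta. \tag{4}$$

By Rosenthal's inequality the $a_{ij}$ have bounded moments of each order. In particular, $\|A\|_F=O_P(n)$.

**Lemma 1.** *If $N\ge n$, then $\|\Delta\|=o_P(n/\sqrt N)$. If $N\ge n^{1+\alpha}$ for a fixed $\alpha>0$, then also $\|\Delta\|=o_P(1)$.*

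*Proof.* Let $W_\nu$ be the zero-diagonal matrix of the terms $w$ of person $\nu$. Then $\Delta$ is the sum of $N^{-1}\sum W_\nu$, the matrix $[b_{ij}]$ and $-N^{-1/2}\operatorname{Diag}(A)$. The last two have Frobenius norms $O_P(n/N)$ and $O_P(\sqrt{n/N})$.

For independent centered symmetric $n\times n$ matrices $S_\nu$, Tropp (2016, Theorem I) gives

$$\Big(E\big\|\textstyle\sum S_\nu\big\|^2\Big)^{1/2}\le C\Big(\log n\,\big\|\sum ES_\nu^2\big\|\Big)^{1/2}+C\log n\,\big(E\max_\nu\|S_\nu\|^2\big)^{1/2}.$$

For $i\ne l$ we have $Ew_{ij}w_{jl}=0$, as is seen by integrating over $\xi_i$ first. Hence $EW_\nu^2$ is diagonal with elements $O(n)$. For each $q\ge2$,

$$(E\max_\nu\|W_\nu\|^2)^{1/2}\le(NE\|W_1\|_F^q)^{1/q}\le C_qnN^{1/q}.$$

Therefore $\|\Delta\|=O_P\big(\sqrt{n\log n/N}+nN^{1/q-1}\log n\big)$. Both claims follow on taking $q$ large. ∎

The term $u$ varies continuously with the row parameter $\theta_i$, although it is noise as a function of the column. Its contribution is therefore concentrated in a few eigenvalues of order $n/\sqrt N$. These are determined next.

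## A limit law for the eigenvalues

Let $\omega$ be a positive continuous weight function on $\Theta$, and let $D$ be diagonal with elements $\omega(\theta_i)$. Let $Q$ be the projection orthogonal to the columns of $D\Lambda$, and $\mathcal Q$ the projection in $L^2(\mu)$ orthogonal to the components of $\omega\lambda$.

Let $\gamma(\theta,\eta)$ be a centered Gaussian field with the same covariances as $g(\theta,\eta;F)$. We construct it by applying an isonormal process to $g(\theta,\eta;\cdot)$, so that it depends linearly on $g$. Let $\mathcal K$ be the space of square integrable functions of $(\eta,F,\tilde\xi)$, with $\eta\sim\mu$. For $v\in L^2(\mu)$ put

$$\mathcal Gv=\omega(\eta)\int\gamma(\theta,\eta)\,\omega(\theta)v(\theta)\,d\mu(\theta),\qquad \mathcal Vv=\omega(\eta)\int u(\theta,\eta;F,\tilde\xi)\,\omega(\theta)v(\theta)\,d\mu(\theta).$$

Then

$$\mathcal T_\omega=\begin{bmatrix}\mathcal{QGQ}&\mathcal{QV}^*\\ \mathcal{VQ}&0\end{bmatrix} \tag{5}$$

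is a self-adjoint Hilbert–Schmidt operator on $L^2(\mu)\oplus\mathcal K$. Only its upper left block is random.

**Lemma 2.** *The sequence $\operatorname{sp}(QDADQ/n)$ converges in distribution, in the norm $\|\cdot\|_2$, to $\operatorname{sp}\mathcal T_\omega$. Moreover, for each $\varepsilon>0$ there are symmetric matrices $A^\circ$, of rank bounded in $n$, with $E\|A-A^\circ\|_F^2\le9\varepsilon^2n^2$.*

*Proof.* After multiplying $g$ and $u$ by $\omega(\theta)\omega(\eta)$ and $\lambda$ by $\omega$, we may take $\omega=1$.

Choose a continuous partition of unity $\{\varphi_a\}$ subordinate to finitely many small balls with centers $\zeta_a$, and put

$$g^\circ(\theta,\eta)=\sum_{a,b}\varphi_a(\theta)\varphi_b(\eta)g(\zeta_a,\zeta_b),\qquad u^\circ(\theta,\eta)=\sum_a\varphi_a(\theta)u(\zeta_a,\eta).$$

If the balls are small enough, these differ from $g$ and $u$ by at most $\varepsilon$ in root mean square, uniformly on $\Theta^2$. The corresponding $A^\circ$ and $\mathcal T^\circ$ satisfy $E\|A-A^\circ\|_F^2\le9\varepsilon^2n^2$ and $E\|\mathcal T-\mathcal T^\circ\|_F^2\le3\varepsilon^2$. By (3), and because $\varepsilon$ is arbitrary, it suffices to prove convergence for $A^\circ$.

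Let $\beta_1,\dots,\beta_h$ be an orthonormal basis in $L^2(\mu)$ for the span of the $\varphi_a$ and the components of $\lambda$, with the first $k$ elements spanning the latter. Write

$$g^\circ=\sum\beta_a(\theta)\beta_b(\eta)g_{ab}(F),\qquad u^\circ=\sum\beta_a(\theta)u_a(\eta;F,\tilde\xi).$$

Then

$$A^\circ/n=B\Gamma_NB'+BY'+YB', \tag{6}$$

where

$$B=\big[n^{-1/2}\beta_a(\theta_i)\big],\qquad \Gamma_N=\Big[N^{-1/2}\sum_\nu g_{ab}(F_\nu)\Big],\qquad Y=\big[n^{-1/2}y_{ja}\big],$$

and $y_{ja}=N^{-1/2}\sum_\nu u_a(\theta_j;F_\nu,\xi_{\nu j})$. The rank of (6) is at most $2h$.

By (A1), $B'B\to I$. By the central limit theorem, $\Gamma_N$ converges in distribution to the coefficient matrix $\Gamma$ of $\gamma^\circ$.

For $j\ne l$, the variables $y_{ja}$ and $y_{lb}$ are uncorrelated, because they are independent and centered given the $F_\nu$. Hence the elements of $B'Y$ have mean zero and variance $O(1/n)$. For the same reason, the covariance of $y_{ja}y_{jb}$ and $y_{la}y_{lb}$ reduces to a fourth cumulant, which is $O(1/N)$. Thus the elements of $Y'Y$ have variance $O(1/n+1/N)$. Their means converge to the elements of the Gram matrix $S$ of $u_1,\dots,u_h$ in $\mathcal K$.

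Let $\Pi$ be the projection on the last $h-k$ coordinates of $\mathbb R^h$. It follows that $QB=B\Pi+o(1)$ and $QY=Y+o_P(1)$. Hence, in Frobenius norm,

$$QA^\circ Q/n=[B\mid Y]\begin{bmatrix}\Pi\Gamma_N\Pi&\Pi\\ \Pi&0\end{bmatrix}[B\mid Y]'+o_P(1).$$

The nonzero eigenvalues of a product $XMX'$ are those of $(X'X)^{1/2}M(X'X)^{1/2}$. Here $X'X\to\operatorname{Diag}(I,S)$ in probability. The operator $\mathcal T^\circ$ has the same form, with $\Gamma$ in place of $\Gamma_N$ and with the columns $(\beta_a,0)$ and $(0,u_a)$, whose Gram matrix is exactly $\operatorname{Diag}(I,S)$. This proves the convergence. ∎

**Theorem 1.** *Assume (A1)–(A3) and $N\ge n$, and take $\omega=\psi^{-1/2}$. Then, jointly in distribution for any finite set of indices $j$,*

$$\frac{\sqrt N}{n}\,\ell_j^\pm(\Sigma^{-1}R-I)\ \longrightarrow\ \ell_j^\pm(\mathcal T_\omega).$$

*Proof.* We have $D\Sigma D=I+D\Lambda\Lambda'D$, and the $k$ nonzero eigenvalues of the last term are of order $n$. Hence $M=(D\Sigma D)^{-1/2}$ satisfies $\|M-Q\|=O(n^{-1/2})$. The matrix $\Sigma^{-1}R-I$ is similar to $MD(R-\Sigma)DM$. By (4), in spectral norm,

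$$MD(R-\Sigma)DM=N^{-1/2}QDADQ+O_P\big(\sqrt{n/N}\big)+O(\|\Delta\|). \tag{7}$$

Multiply by $\sqrt N/n$ and apply (3) and Lemmas 1 and 2. ∎

## A necessary and sufficient condition for the quadratic law

A *contrast* $c$ is a finite list of parameters $\zeta_a\in\Theta$ with real coefficients $c_a$ such that $\sum c_a\lambda(\zeta_a)=0$. Define

$$u_c=\sum_ac_a\,u(\zeta_a,\cdot)\in\mathcal K,\qquad g_c=\sum_{a,b}c_ac_b\,g(\zeta_a,\zeta_b;F).$$

Let $d\le\infty$ be the dimension of the linear space of all $u_c$. We call the estimator *aligned* with the model if $d=0$ and $g_c=0$ almost surely for every contrast. By continuity, $u_c=0$ in $\mathcal K$ implies that $u_c$ vanishes almost surely at each fixed $\eta$.

**Lemma 3.** *For every weight $\omega$, the operator $\mathcal T_\omega$ almost surely has at least $d$ positive and at least $d$ negative eigenvalues. If the estimator is not aligned, then $P(\ell_1^-(\mathcal T_\omega)>0)\ge\frac12$.*

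*Proof.* Regard a contrast as a signed measure. It is a weak limit of measures $\omega v\,d\mu$ with $v=\mathcal Qv$. To see this, spread each point mass over a small ball and apply $\mathcal Q$, which makes a vanishing correction. Conversely, each such measure is a weak limit of contrasts: discretize it, and make a vanishing correction at $k$ parameters with linearly independent loadings. Total variations stay bounded in both constructions, so integrals of the mean-square continuous functions $u$ and $g$ converge. Hence $\mathcal{VQ}$ has rank $d$.

For finite $j\le d$, choose a $j$-dimensional subspace of the range of $\mathcal Q$ on which $\mathcal V$ is injective. On the vectors $(v,s\mathcal Vv)$ with $v$ in this subspace, the quadratic form of (5) equals $\langle v,\mathcal Gv\rangle+2s\|\mathcal Vv\|^2$. It is positive definite for large $s$ and negative definite for large $-s$. This proves the first claim.

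If some $g_c\ne0$, the approximation above gives a fixed $v=\mathcal Qv$ for which $\langle v,\mathcal Gv\rangle$ is centered normal with positive variance. It is negative with probability $\frac12$. ∎

The critical constant is the possibly random number

$$\kappa=\ell_1^-(\mathcal T_\omega)^2,\qquad\omega=\psi^{-1/2}. \tag{8}$$

**Theorem 2.** *Assume (A1)–(A3).*

*(i) If $N/n^2\to c\in(0,\infty]$ and $P(\kappa=c)=0$, then $P(R\ge0)\to P(\kappa<c)$.*

*(ii) Let $N=o(n^2)$. For each finite $j\le d$, the matrix $R$ has at least $j$ negative eigenvalues with probability tending to one. If the estimator is not aligned, then $\limsup P(R\ge0)\le\frac12$, even when $d=0$.*

*(iii) If the estimator is aligned and $N\ge n^{1+\alpha}$ for a fixed $\alpha>0$, then the eigenvalues of $\Sigma^{-1}R$ tend to one uniformly, in probability. In particular, $P(R>0)\to1$.*

*Proof.* By Sylvester's law of inertia, $R$ has at least $j$ negative eigenvalues if and only if $\ell_j^-(\Sigma^{-1}R-I)>1$. Thus (i) follows from Theorem 1.

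For (ii), select $n_0=\min(n,\lfloor N^{3/4}\rfloor)$ variables whose empirical parameter distribution still tends to $\mu$. Such selections exist, since a random selection has this property in probability. We have $N\ge n_0$ and $\sqrt N/n_0\to0$. Theorem 1 shows that the probability of at least $j$ negative eigenvalues in the selected submatrix has lower limit at least $P(\ell_j^-(\mathcal T_\omega)>0)$. By interlacing, the same holds for $R$. Now apply Lemma 3.

For (iii), note that $Dx$ defines a contrast on $\theta_1,\dots,\theta_n$ whenever $x=Qx$. Alignment gives $x'DADx=0$ almost surely, and polarization over a basis gives $QDADQ=0$. The other terms of (7) tend to zero by Lemma 1. ∎

## An application to three kinds of improper matrices

In the *normal factor model*, the variable with parameter $\theta$ is $Z=\lambda'F+\sqrt\psi\,e$, where $F\sim N(0,I_k)$ and $e\sim N(0,1)$. A tilde refers to the second variable of a pair, and $\rho=\lambda'\tilde\lambda$. The standard normal distribution function is $\Phi$.

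The tetrachoric and missing value correlations below are functions of a fixed number of sample means. Their second derivatives are bounded near the population point, uniformly on $\Theta^2$. Where an estimator is undefined, it may be given any value in $[-1,1]$. Taylor's theorem near the population point, and boundedness elsewhere, bound $|b_{ij}|$ by a constant times the squared error of the means. This gives (A3).

The same argument applies to the rank estimators $\sin(\pi r_K/2)$ and $2\sin(\pi r_S/6)$. The reason is that Kendall's $r_K$ and Spearman's $r_S$ differ from their Hoeffding projections by bounded terms of mean square $O(N^{-2})$.

For tetrachoric correlations, $\theta=(\lambda,\tau)$ and we observe $X=1\{Z>\tau\}$. For rank correlations, $\theta=\lambda$. Let $m\le\infty$ be the number of *item types*: the points of $\Theta$ with $\lambda\ne0$, counting $\theta$ and the reversed item $-\theta$ as one type.

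**Theorem 3.** *In the normal factor model, the tetrachoric, Kendall and Spearman estimators have $d=m-k$. They are aligned if and only if $m=k$.*

*Proof.* Differentiating the cell probabilities gives the tetrachoric influence function

$$J=\frac{(X-a)(\tilde X-\tilde a)-E(X-a)(\tilde X-\tilde a)}{\phi_2(\tau,\tilde\tau;\rho)},$$

where $\phi_2$ is the bivariate normal density, $a=P(X=1\mid\tilde Z=\tilde\tau)$, and $\tilde a$ is defined symmetrically. Up to positive factors and additive constants depending on $\rho$, the Kendall and Spearman influence functions at $(x,y)$ are

$$2\Phi_2(x,y;\rho)-\Phi(x)-\Phi(y)$$

and

$$\Phi(x)\Phi(y)+E[\Phi(\tilde Z);Z>x]+E[\Phi(Z);\tilde Z>y]$$

(Croux & Dehon, 2010), where $\Phi_2$ is the bivariate normal distribution function.

In each case $K(\theta,\eta)=E(J\mid F,\tilde\xi)$ is a function of $F$ and $\tilde Z$. It vanishes if $\lambda=0$, and $K(-\theta,\eta)=-K(\theta,\eta)$. Every contrast can therefore be reduced to one on representatives of the types. The reduced contrasts form a space of dimension $m-k$. If $m=k$, then $\sum c_aK(\zeta_a,\eta)=0$ for every contrast, and the estimator is aligned.

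It remains to show that the functions $u(\zeta_a,\cdot)$ of distinct types are linearly independent. Suppose $\sum c_au(\zeta_a,\cdot)=0$, and fix $\eta$. Since $(F,\tilde Z)$ has a positive density, $\sum c_aK(\zeta_a,\eta)$ does not depend on $\tilde Z$. Taking the difference of the limits as $\tilde Z\to\pm\infty$ gives

$$\sum_ac_as_a\,\Phi(x_a'f-t_a)=\text{constant}\qquad(f\in\mathbb R^k), \tag{9}$$

with all $s_a>0$. Here $(x,t)=(\lambda,\tau)/\sqrt\psi$ in the tetrachoric case, and $(x,t)=(\lambda/\sqrt{1+\psi},0)$ in the rank cases. Both maps are odd and injective.

We can thus choose a direction $f_0$ for which all $x_a'f_0$ are nonzero and the pairs $(x_a'f_0,t_a)$ are distinct up to sign. Differentiating (9) along the line through $f_0$ gives a linear relation among exponentials of quadratic polynomials, no two of which differ by a constant. Such exponentials have distinct rates of decay and are linearly independent. Hence all $c_a=0$. ∎

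Thus a one-factor item bank with just two item types has an improper tetrachoric matrix, with probability tending to one, whenever $N=o(n^2)$. With infinitely many types, the number of negative eigenvalues tends to infinity in probability.

Next, let $\theta=(\lambda,p)$ with $p>0$, and let each value be observed with probability $p$, independently of everything else. *Pairwise deletion* computes the product-moment correlation from the persons observed on both variables. The *available-case* estimator uses the same covariance, but takes each variance from all persons observed on that variable. It is truncated to $[-1,1]$.

**Theorem 4.** *In the normal factor model with independently missing values, the available-case estimator is aligned. For pairwise deletion, $\kappa$ is not random. It is the largest eigenvalue of $\mathcal{QUQ}$, where $\omega=\psi^{-1/2}$ and $\mathcal U$ has kernel*

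$$\frac{(\lambda'L\tilde\lambda)(\lambda'\tilde\lambda)^2}{2\sqrt{\psi\tilde\psi}},\qquad L=\int\frac{1-p}{p\psi}\,\lambda\lambda'\,d\mu .$$

*If $N/n^2\to c$, then $P(R\ge0)$ tends to zero for $c<\kappa$ and to one for $c>\kappa$. With one factor and a common $p$,*

$$\kappa=\frac{1-p}{2p}\,(m_2m_6-m_4^2),\qquad m_j=\int\frac{\lambda^j}{1-\lambda^2}\,d\mu. \tag{10}$$

*Proof.* Let $\chi$ be the indicator of observation divided by $p$. It has mean one and variance $(1-p)/p$. Put $z=E(Z^2\mid F)-1=(\lambda'F)^2-\lambda'\lambda$. The two influence functions are

$$J_{\rm pair}=\chi\tilde\chi\,\big[Z\tilde Z-\tfrac12\rho(Z^2+\tilde Z^2)\big],$$

$$J_{\rm avail}=\chi\tilde\chi\,(Z\tilde Z-\rho)-\tfrac12\rho\big[\chi(Z^2-1)+\tilde\chi(\tilde Z^2-1)\big].$$

For both,

$$g=\lambda'(FF'-I)\tilde\lambda-\tfrac12\rho(z+\tilde z).$$

Each term is linear in $\lambda$ or in $\tilde\lambda$, so $g_c=0$ and $\mathcal{QGQ}=0$.

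In $E(J_{\rm avail}\mid F,\tilde\xi)$, the only term that is not linear in $\lambda$ is $-\frac12\rho z$. It does not involve $\tilde\xi$ and cancels from $u$. This proves alignment.

For $J_{\rm pair}$ the corresponding term is $-\frac12\tilde\chi\rho z$. Hence, apart from terms linear in $\lambda$,

$$u=-\tfrac12(\tilde\chi-1)\rho z .$$

For two loading vectors we have $Ez_1z_2=2(\lambda_1'\lambda_2)^2$, so $\mathcal{QV}^*\mathcal{VQ}=\mathcal{QUQ}$. The nonzero eigenvalues of (5) are plus and minus the singular values of $\mathcal{VQ}$. This identifies $\kappa$, and Theorem 2 gives the threshold.

For $k=1$, the operator $\mathcal U$ has rank one and $\kappa=\frac12L\|\mathcal Q(\omega\lambda^3)\|^2=\frac12L(m_6-m_4^2/m_2)$. With $L=(1-p)m_2/p$, this is (10). ∎

The next result shows that a different choice of robust coefficient cannot avoid the quadratic law in all models. Consider an estimator for complete data that satisfies (A3) in every normal factor model, with $J=I(Z,\tilde Z;\rho)$. Suppose that $I(x,y;\rho)$ is symmetric in $x,y$. Suppose also that, for independent standard normal $x$ and $y$, it is square integrable and mean-square continuous in $\rho$, with the usual Fisher consistency normalization $E[xy\,I(x,y;0)]=1$.

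**Theorem 5.** *Such an estimator is aligned in all normal factor models if and only if*

$$I(x,y;\rho)=xy-\rho+\rho\,[h(x)+h(y)] \tag{11}$$

*for some function $h$ with normal mean zero. Otherwise, $d\ge1$ in some one-factor model with at most three distinct loadings. The latter case includes every such estimator with a bounded influence function.*

*Proof.* Under (11), $u$ is linear in $\lambda$, and each term of $g$ is linear in $\lambda$ or in $\tilde\lambda$. This gives alignment.

Conversely, suppose that $d=0$ in all one-factor models with at most three loadings. Expand $I=\sum_{j,l}I_{jl}(\rho)H_j(x)H_l(y)$ in orthonormal Hermite polynomials. Mehler's formula gives

$$E(J\mid F=f,\tilde Z=y)=\sum_{j,l}\lambda^jI_{jl}(\lambda\tilde\lambda)H_j(f)H_l(y).$$

Take nonzero loadings $a,b,s$, with $\tilde\lambda=s$. Use the contrast with coefficient $1/a$ at $a$ and $-1/b$ at $b$. The resulting function cannot depend on $y$, so

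$$a^{j-1}I_{jl}(as)=b^{j-1}I_{jl}(bs)\qquad(j\ge0,\ l\ge1).$$

Any two nonzero correlations in $(-1,1)$ can be written as $as$ and $bs$. Hence $I_{jl}(\rho)=C_{jl}\rho^{1-j}$ for $l\ge1$ and $\rho\ne0$.

Continuity at zero forces $C_{jl}=0$ for $j\ge2$. Symmetry then gives $I_{1l}=0$ for $l\ge2$, and $I_{l0}=I_{0l}=C_{0l}\rho$ for $l\ge1$. The normalization gives $I_{11}=1$, and $EJ=0$ gives $I_{00}=-\rho$. This is (11), which is unbounded. ∎

Formula (11) is the influence function of a product moment divided by two univariate scale estimates.

The lower bounds of Theorems 3 and 4 do not depend on exact local independence. They persist in the presence of minor factors.

**Theorem 6.** *For the estimators of Theorems 3 and 4, let the unique normal parts have any covariance matrix $\Psi$ with diagonal elements $\psi_i$ and eigenvalues between two positive constants. Let $d$ be computed from the model with diagonal $\Psi$. If $N=o(n^2)$ and $j\le d$ is finite, then $R$ has at least $j$ negative eigenvalues with probability tending to one.*

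*Proof.* We use a sampling argument familiar from graph limits (Lovász, 2012). By selecting variables as in Theorem 2, we may assume $N\ge n$. Take $\omega=1$.

The correlations stay away from $\pm1$, so each pair still has an expansion (2), with its influence function evaluated at its actual correlation. Let $X$ be the zero-diagonal matrix of the linear terms multiplied by $\sqrt N$. Its elements have bounded moments, and $\|\sqrt N(R-\Sigma)-X\|_F=o_P(n)$.

Draw a fixed number of variables independently and uniformly. Since $\|\Psi\|_F^2=O(n)$, their unique covariances tend to zero in probability. Covariances of influence functions are continuous in the parameters and correlations. By the central limit theorem, the drawn parameters and the drawn submatrix of $X$ therefore have the same joint limit law as in the model with diagonal $\Psi$.

Write $Q=I-K/n$, where $K$ has the bounded elements $\lambda_i'(\Lambda'\Lambda/n)^{-1}\lambda_j$. Each trace $\operatorname{tr}(QXQ/n)^a$ is a signed sum of terms $n^{-b}\operatorname{tr}(M_1\cdots M_b)$, with every $M_l$ equal to $X$ or $K$. Such a term is the mean of a cyclic product over $b$ uniformly drawn indices. Its average over $T$ independent draws approximates it with mean square error $O(1/T)$, uniformly in $n$. Thus every finite family of these traces has the same limit law in both models.

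The norms $\|QXQ/n\|_F$ are bounded in probability. The set of ordered spectra with $\|\operatorname{sp}\|_2\le C$ is compact under coordinate-wise convergence. On this set the power sums of order $a\ge3$ are continuous, because $\ell_j^\pm\le C/\sqrt j$, and together they determine the spectrum. Hence, by Lemmas 1 and 2 for the diagonal model, $\ell_j^-(QXQ/n)\to\ell_j^-(\mathcal T_1)$ in distribution. The limit is positive by Lemma 3.

Finally,

$$QRQ=Q\Psi Q+(n/\sqrt N)\,[QXQ/n+o_P(1)].$$

The first term is bounded and $n/\sqrt N\to\infty$. So $QRQ$, and therefore $R$, has at least $j$ negative eigenvalues with probability tending to one. ∎

## A limit law for least-squares smoothing

We return to (A1)–(A3) and to the minimizer $G^*$ of (1). In this section $\omega=1$ and $t=n/\sqrt N$.

**Theorem 7.** *Let $n^{1+\alpha}\le N=o(n^2)$ for a fixed $\alpha>0$. Then $\|G^*-R_+\|_F=o_P(t)$ and, jointly in distribution for any finite set of indices $j\ge1$,*

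$$\frac{e(G^*)}{t^2}\to\frac12\sum_{l\ge1}\ell_l^-(\mathcal T_1)^2,\qquad\frac{\ell^+_{k+j}(G^*)}{t}\to\ell_j^+(\mathcal T_1). \tag{12}$$

*The second limit also holds with $R$ in place of $G^*$.*

*Proof.* First we locate the eigenvalues of $R$. Write $R=\Lambda\Lambda'+H$, so that $\|H\|=O_P(t)=o_P(n)$. The nonzero eigenvalues of $\Lambda\Lambda'$ exceed $cn$ for some $c>0$. For $x_2=Qx$ and $x_1=x-x_2$,

$$x'Rx\ge\big(\tfrac12cn-\|H\|\big)\|x_1\|^2+x_2'Hx_2-\frac{2\|H\|^2}{cn}\|x_2\|^2 .$$

Together with interlacing, this shows that the $n-k$ smallest eigenvalues of $R$ are within $o_P(t)$ of those of $H$ compressed to the range of $Q$. Since $QHQ=t\,QAQ/n+O_P(1)$, Lemma 2 gives the joint limits

$$\ell^+_{k+j}(R)/t\to\ell_j^+(\mathcal T_1),\qquad\ell_j^-(R)/t\to\ell_j^-(\mathcal T_1). \tag{13}$$

Second, put $\delta=\frac12\min_\Theta\psi$ and $B=(\delta I-R)_+$. With probability tending to one, $\|\Delta\|\le\delta$, and then $R-\delta I\ge N^{-1/2}A$. Hence

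$$\ell_j^-(R)\le\ell_j^+(B)\le\min\{\ell_j^-(R)+\delta,\ t\,\ell_j^-(A/n)\}.$$

By (3) and the finite-rank approximation in Lemma 2, the tail sums $\sum_{j>T}\ell_j^-(A/n)^2$ tend to zero in mean as $T\to\infty$, uniformly in $n$. With (13) and $t\to\infty$, this yields

$$\|R_-\|_F^2/t^2\to\sum_l\ell_l^-(\mathcal T_1)^2,\qquad\|B\|_F^2-\|R_-\|_F^2=o_P(t^2). \tag{14}$$

Third, we show that the diagonal of $B$ is small. Put $S=R-\Sigma$, let $e_i$ be the $i$th unit vector, and let $y_i=Qe_i$. Then $\|y_i-e_i\|^2\le C/n$ and

$$(R-\psi_iI)y_i=Se_i+(\Psi-\psi_iI+S)(y_i-e_i).$$

Since $\psi_i\ge2\delta$, we have $(\delta-x)_+\le(x-\psi_i)^2/(4\delta)$ for all real $x$. Thus $y_i'By_i\le\|(R-\psi_iI)y_i\|^2/(4\delta)$. Also $\|B\|\le\|S\|$. It follows that

$$e_i'Be_i\le2y_i'By_i+2\|B\|\,\|y_i-e_i\|^2\le C\big[\|Se_i\|^2+(1+\|S\|^2)/n\big].$$

Here $\|S\|^2/n=O_P(n/N)$. The moment bounds on $A$ give, for every $q\ge2$,

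$$\max_i\|Se_i\|\le\|\Delta\|+O_P\big(n^{1/2+1/q}N^{-1/2}\big).$$

Taking $q$ large shows that $\|\operatorname{Diag}(B)\|=o_P(1)$.

Since $R+B\ge\delta I$, the unit-diagonal matrix $R+B-\operatorname{Diag}(B)$ is proper with probability tending to one. On that event,

$$\|R_-\|_F^2\le2e(G^*)\le\|B\|_F^2 .$$

Because $R_+$ is the projection of $R$ on a convex cone containing $G^*$, we also have

$$\|G^*-R_+\|_F^2\le2e(G^*)-\|R_-\|_F^2 .$$

The theorem follows from (3), (13) and (14). ∎

By Lemma 3, for each finite $j\le d$ the smoothed matrix has at least $k+j$ eigenvalues that tend to infinity. The population matrix has only $k$ eigenvalues above one. Smoothing removes the negative eigenvalues, but to first order it leaves the spurious positive ones unchanged.

Knol and ten Berge also suggested imposing a positive lower bound on the eigenvalues of $G$. The feasible matrix constructed above has smallest eigenvalue at least $\delta-o_P(1)$. Theorem 7 therefore holds for that procedure too, for any fixed bound below $\delta$.

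## A numerical example

Consider one factor, with loading $.6$ for half of the variables and $.9$ for the other half. Let each value be observed with probability $p=.5$. Then $m_2=2.4128$, $m_4=1.8278$ and $m_6=1.4350$, and (10) gives $\kappa=.0607$.

Under pairwise deletion the asymptotic threshold is therefore $N=.0607\,n^2$, or about 24 million persons for 20,000 variables. With available-case variances, $N=n^{1+\alpha}$ is asymptotically sufficient for every $\alpha>0$.

The eigenvalues of $\mathcal T_1$ follow from the same calculation with the denominators $1-\lambda^2$ omitted. The nonzero ones are $\pm.0859$. In the range of Theorem 7, the smoothed pairwise matrix has a spurious second factor with eigenvalue asymptotic to $.0859\,n/\sqrt N$, and $e(G^*)$ is asymptotic to $.0037\,n^2/N$. These figures are evaluations of the limit formulas, not simulation results.

## Discussion

A common factor organizes part of the sampling error of an element-wise estimator into a few large components. Unless these are aligned with the loadings, they have to be absorbed by the unique variances, and this requires $n/\sqrt N$ to be small. The mechanism resembles that of difficulty factors in phi coefficients (McDonald & Ahlawat, 1974). The tetrachoric transformation removes those factors from the population matrix. Theorems 3 and 7 show that spurious factors return through sampling error, and that least-squares smoothing does not remove them.

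For independently missing values there is a simple remedy, namely to compute each variance once from all available cases. For robust estimation, Theorem 5 shows that no bounded-influence coefficient of the kind considered avoids the quadratic law in all factor models.

The results are asymptotic, with $k$ fixed. The constant $\kappa$ can be small, so that in short tests the terms neglected in Lemma 1 may decide whether $R$ is proper. The exact limit laws assume local independence, and only the lower bound has been extended to correlated unique parts. In the aligned case a precise threshold has not been determined.

## Acknowledgement

The combination of finite-rank approximation with the Hoffman–Wielandt inequality in Lemma 2 follows V. Koltchinskii and E. Giné (2000), Random matrix approximation of spectra of integral operators, *Bernoulli, 6*, 113–167.
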